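# Shape-Independent Descent Estimates for Polyhedral Gauß–Seidel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polyhedral Gauß–Seidel method minimizes over a polytope by line searches parallel to its edges. We show that, for a linear functional, the best such search always gains a fraction $1/\Gamma$ of the optimality gap, where $\Gamma$ is bounded in terms of the dimension and the number of vertices alone. We also determine the worst-case growth of $\Gamma$ in every fixed dimension. It is bounded in the plane, linear in the number of vertices in dimension three, and exponential from dimension four on. At well-centered points a bound quadratic in the dimension holds, whatever the number of vertices. As a consequence, the Truncated Nonsmooth Newton Multigrid method with randomized edge relaxation converges at a rate that is independent of the shapes of the local constraints. For cyclic relaxation this is false.

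## 1. Introduction

This article concerns convex functionals of the form
$$
\mathcal J(v)=\mathcal J_0(v)+\sum_{i=1}^M\chi_{K_i}(v_i),\tag{1}
$$
where $\mathcal J_0$ is smooth, $\chi$ denotes the indicator functional, and each block $v_i$ is confined to a polytope $K_i$. For the simplex constraints of phase-field models, Kornhuber and Krause [7] replaced the minimization over a block by line searches parallel to the edges of $K_i$. Gräser and Sander extended this *Polyhedral Gauß–Seidel* method to general polyhedra [5]. They later included it among the smoothers of their Truncated Nonsmooth Newton Multigrid (TNNMG) framework [6].

These convergence results rest on *compatibility*: a point that cannot be improved along any edge direction is optimal. The framework also has a quantitative notion, *sufficient descent*, which asks an inexact solver to realize a fixed fraction of the possible decrease [6, Lemma 5.3]. In [6, Section 5.2] this is applied to each line separately, and the line searches are never compared with minimization over the whole block. We therefore ask: if no edge direction improves a point by much, is the point almost optimal? One may expect the answer to depend on angles and edge lengths, because a slightly tilted facet can block a direction completely.

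Quantitative results are known for a larger set of directions. The *circuits* of a polytope are all edge directions that can arise when its facets are translated. By Rockafellar's conformal decomposition [11], the best circuit step for a linear functional in dimension $N$ gains at least $1/N$ of the gap. This is the basis of circuit augmentation [2], and of rates for coordinate descent under linear constraints [9, 13]. However, a polytope can have exponentially more circuits than edge directions [1]. At the other extreme, De Loera, Kafer, and Sanità [3] consider only the edges *incident* to the current vertex. These give a dimension-dependent guarantee on $0/1$-polytopes, but can be arbitrarily poor on polygons. For quadratic $\mathcal J_0$, Park [10] has recently characterized the contraction factor of successive subspace correction by a variational identity. That factor depends on the geometry of the decomposition. We are not aware of an earlier shape-independent estimate for the edge directions of a general polytope.

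We prove that angles and lengths play no role. For linear functionals, the ratio between the gap and the gain of the best edge step is bounded in terms of the dimension and the number of vertices. The dependence on the number of vertices changes abruptly: it is linear in dimension three and exponential in dimension four, and both orders are attained. The loss occurs only near the boundary, since at well-centered points the ratio is polynomial in the dimension. Both the three-dimensional and the interior bound exploit that a polytope without edges in a given cone of directions has a support function obeying an inequality of wave type.

For (1) we obtain an $O(1/\nu)$ bound on the expected error after $\nu$ randomized sweeps, uniformly in the shapes of the $K_i$. The order $1/\nu$ is optimal for the smoother, and the randomization cannot be dropped. Our exponential lower bound concerns the guaranteed gain of one step. We do not claim that the iteration needs exponentially many steps.

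Chapter 2 states the geometric results, and Chapter 3 derives the convergence rates. The upper bounds are proved in Chapter 4 and the lower bounds in Chapter 5. An appendix contains a lemma on nested polytopes.

## 2. Edge decompositions

Let $K\subset\mathbb R^N$ be an $N$-dimensional polytope. An *edge direction* of $K$ is a one-dimensional subspace parallel to one of its edges.

**Definition 2.1.** For $u\in K$ and $c\in\mathbb R^N$ set
$$
\begin{aligned}
G(u,c)&:=\max\{\langle c,v\rangle \mid u+v\in K\},\\
\delta(u,c)&:=\max\{\langle c,v\rangle \mid u+v\in K,\ v\text{ lies in an edge direction of }K\}.
\end{aligned}
$$
The *descent constant* $\Gamma(K)$ is the smallest number such that $G(u,c)\le\Gamma(K)\,\delta(u,c)$ for all $u$ and $c$.

This constant is affinely invariant. For a lower-dimensional polytope it is taken in the affine hull.

Following [6], we call subspaces $U_1,\dots,U_l$ *compatible* with a functional if each point $u$ of its domain that is optimal in all $u+U_k$ is globally optimal. The next lemma shows that upper bounds for $\Gamma(K)$ carry over to every decomposition that is compatible for all linear terms.

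**Lemma 2.1.** *If $U_1,\dots,U_l$ are compatible with $\chi_K-\langle c,\cdot\rangle$ for every $c$, then each edge direction of $K$ is contained in some $U_k$.*

*Proof.* Suppose that an edge vector $e$ lies in no $U_k$. Let $u$ be the midpoint of the edge, and let $\langle p,\cdot\rangle$ attain its maximum over $K$ precisely on this edge. Then $\langle p,\cdot\rangle$ is negative on the nonzero vectors of the closed cones $U_k\cap\operatorname{cone}(K-u)$. By compactness the same holds for $c=p+\tau e$ with small $\tau>0$. Hence $u$ is optimal in each $u+U_k$. It is not globally optimal, because $\langle c,e\rangle>0$. ∎

**Example 2.1.** For a simplex, $G$ is the sum of the gains obtained by moving each barycentric weight of $u$ to an optimal vertex. Hence $\Gamma\le N$. For a cube we have $\Gamma=N$.

In general, a feasible displacement does not split into edge steps in this way. The following three theorems are our main results.

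**Theorem 2.2.** *Let $K$ have dimension $N\ge2$ and $n_0$ vertices. Then*
$$
\Gamma(K)\le\big(\tfrac12N(N+1)\big)^{n_0}.\tag{2}
$$
*If $N=2$, then $\Gamma(K)\le2$. If $N=3$, then $\Gamma(K)$ is at most the number of facets of $K$, and hence at most $2n_0-4$.*

**Theorem 2.3.** *For each $l\ge1$ there is a three-dimensional polytope with $4l+1$ vertices and $\Gamma\ge l/3$. Furthermore, there is an absolute constant $\kappa>0$ such that for all $n_0>N\ge4$ some $N$-dimensional polytope with at most $n_0$ vertices has*
$$
\Gamma\ge\kappa\, e^{\kappa(n_0-N)}.
$$

The worst case is thus $\Theta(n_0)$ for $N=3$, and $e^{\Theta(n_0)}$ for each fixed $N\ge4$.

**Theorem 2.4.** *Let $u\pm d\in K$ and $\langle c,d\rangle>0$. Then there is a vector $v$ in an edge direction of $K$ with*
$$
u\pm v\in K\qquad\text{and}\qquad\langle c,v\rangle\ge\frac{\langle c,d\rangle}{6N^2}.
$$
*In particular, if $u-\theta(K-u)\subset K$ for some $\theta\in(0,1]$, then $G(u,c)\le6N^2\theta^{-1}\delta(u,c)$ for all $c$.*

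## 3. Global convergence rates

Consider (1) with polytopes $K_i$ of positive dimension and a convex, continuously differentiable $\mathcal J_0$. As in [8], we assume that there are curvature constants $C_i\ge0$ with
$$
\mathcal J_0(u+\tau v)\le\mathcal J_0(u)+\tau\langle\mathcal J_0'(u),v\rangle+\tfrac12\tau^2C_i,\qquad\tau\in[0,1],\tag{3}
$$
whenever $u,u+v\in\operatorname{dom}\mathcal J$ and $v$ is supported in block $i$. If $\mathcal J_0'$ has Lipschitz constant $L$, one can take $C_i=L(\operatorname{diam}K_i)^2$. We set $C:=\sum_iC_i$ and $\Gamma:=\max_i\Gamma(K_i)$.

Let $V_1,\dots,V_m$ be the edge directions of all blocks, and fix $\varepsilon\in(0,1]$. Given $u^\nu\in\operatorname{dom}\mathcal J$, one iteration reads:

1. Set $w:=u^\nu$.
2. Repeat $m$ times: draw $k\in\{1,\dots,m\}$ uniformly and independently of the past, and replace $w$ by a point $w'\in w+V_k$ with
$$
\mathcal J(w)-\mathcal J(w')\ge\varepsilon\Big[\mathcal J(w)-\min_{w+V_k}\mathcal J\Big].
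$$
3. Choose $u^{\nu+1}$ with $\mathcal J(u^{\nu+1})\le\mathcal J(w)$.

Step 3 covers the projected and damped linear correction of TNNMG.

**Theorem 3.1.** *With $E_0:=\mathcal J(u^0)-\min\mathcal J$ we have*
$$
\mathbb E\,\mathcal J(u^\nu)-\min\mathcal J\le\frac{2\Gamma\max\{E_0,\Gamma C\}}{\varepsilon\nu+2\Gamma}.
$$
*If $\mathcal J_0$ is affine, the left-hand side is at most $e^{-\varepsilon\nu/\Gamma}E_0$.*

*Proof.* At a feasible point $w$, let $G_i$ be the gap of $K_i$ at $w_i$ for the $i$-th block of $-\mathcal J_0'(w)$. Convexity gives $\mathcal J(w)-\min\mathcal J\le\sum_iG_i$. By Definition 2.1 and (3), each block has an edge direction along which exact minimization gains at least $\tau G_i/\Gamma-\tau^2C_i/2$, for every $\tau\in[0,1]$.

Let $E_j$ be the expected error after $j$ line searches, and put $\mu:=\varepsilon/(m\Gamma)\le1$ and $D:=\max\{E_0,\Gamma C\}$. Since no step increases the energy, averaging over $k$ yields
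$$
E_{j+1}\le(1-\mu\tau)E_j+\tfrac12\mu\tau^2\Gamma C .
$$
We solve this recursion as in [8]. If $E_j\le2D/\xi$ with $\xi=\mu j+2$, which holds for $j=0$, then the choice $\tau=2/\xi$ gives
$$
E_{j+1}\le\frac{2D(\xi-\mu)}{\xi^2}\le\frac{2D}{\xi+\mu}.
$$
Taking $j=m\nu$ proves the first assertion. For the second, use $C=0$ and $\tau=1$. ∎

**Corollary 3.2.** *The rates in Theorem 3.1 depend only on $\varepsilon$, $E_0$, $C$, and the largest number of vertices of any $K_i$.*

*Proof.* The dimension of a polytope is smaller than its number of vertices, so this follows from Theorem 2.2. ∎

**Remark 3.1.** The proof also applies if $\chi_{K_i}$ is replaced by a convex piecewise affine function $\varphi_i$ with domain $K_i$, and the $V_k$ are the edge directions of its linearity domains. One uses the polytope $\{(x,z)\mid\varphi_i(x)\le z\le1+\max_{K_i}\varphi_i\}$ at the point $(w_i,\varphi_i(w_i))$, with $c=(-\partial_i\mathcal J_0(w),-1)$. The relevant dimension increases by one.

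The next two examples show the limits of Theorem 3.1. Both use exact line searches and $u^{\nu+1}=w$.

**Example 3.1.** The order $1/\nu$ cannot be improved uniformly in the shape. Let $e_\pm=(\cos\theta,\pm\sin\theta)$, $K=[-1,1]e_++[-1,1]e_-$, $\mathcal J_0=\frac12|\cdot|^2$, and $u^0=e_+-e_-$. Then $\Gamma=2$, $C\le16$, and $E_0\le2$. The first search produces the energy $\frac12\sin^22\theta$, and each further one multiplies it by $1$ or by $\cos^22\theta$. For $\sin^22\theta=1/(2\nu)$, the error after $\nu$ sweeps is therefore at least $1/(4e\nu)$, in any order.

**Example 3.2.** Corollary 3.2 fails for cyclic sweeps. For $1<\rho<2^{1/3}$, minimize $x_1+x_2+x_3$ over
$$
K=\Big\{x\in\mathbb R^3\ \Big|\ x\ge0,\ \sum_i\rho^{-i}x_i\ge1,\ \sum_i\rho^ix_i\le8\Big\}.
$$
The vertices are $\rho^ie_i$ and $8\rho^{-i}e_i$, and the minimum is $\rho$. The nine edge directions are $V_i=\mathbb Re_i$ and $V_{ij}=\mathbb R(e_i-\rho^{-|i-j|}e_j)$ for $i\ne j$. A search in $V_{ij}$ maps $\sigma e_i$ to $\sigma\rho^{-|i-j|}e_j$ if this point is feasible. A search in $V_j$ with $j\ne i$ leaves $\sigma e_i$ fixed. Hence the order
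$$
V_2,\ V_3,\ V_{12},\ V_1,\ V_{23},\ V_{32},\ V_{21},\ V_{13},\ V_{31}
$$
leads from $u^0=4e_1$ to $u^\nu=4\rho^{-8\nu}e_1$, as long as $4\rho^{-8\nu}\ge2$. The number of sweeps needed to halve the error is unbounded as $\rho\to1$. In contrast, $K$ has five facets, so $\nu$ random sweeps leave an expected error of at most $3e^{-\nu/5}$.

## 4. Upper bounds for the descent constant

Throughout this chapter we assume $u=0$ and $G=G(0,c)>0$, and write $\delta=\delta(0,c)$. We use linear coordinates $x=(y,z)\in\mathbb R^{N-1}\times\mathbb R$ with *height* $z=\langle c,x\rangle$, and set $K_z:=\{y\mid(y,z)\in K\}$. An edge that is not horizontal is parallel to a vector $(w,1)$, and we call $w$ its *slope*. If $K$ is cut by horizontal hyperplanes, then every non-horizontal edge of a resulting piece is part of an edge of $K$.

### 4.1. Arbitrary dimension

Set $A:=N(N+1)/2$. A sufficiently long range of heights without vertices always provides a good direction.

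**Lemma 4.1.** *Let $a>0$ and $b:=Aa\le G$. If no vertex of $K$ has its height in $(a,b)$, then $\delta\ge a$.*

*Proof.* Since $0\in K$, we have $K_b\subset AK_a$. Apply Lemma A.1 with $k=N-1$ and $s=A-1=k(k+3)/2$. It provides vertices $q$ of $K_a$ and $r$ of $K_b$ that are the unique maximizers of a common linear functional and satisfy $r-q\in sK_a$.

By assumption, $K\cap\{a\le z\le b\}$ is the convex hull of its top and bottom faces. Therefore $(q,a)$ and $(r,b)$ span one of its edges, with slope $w=(r-q)/(sa)$. Since $aw\in K_a$, the step $a(w,1)$ is feasible, and it gains $a$. ∎

*Proof of (2).* The $n_0$ intervals $(A^{-j}G,A^{-j+1}G)$, $j=1,\dots,n_0$, are disjoint, and none contains the height of a highest vertex. Hence one of them contains no vertex height, and Lemma 4.1 gives $\delta\ge A^{-n_0}G$. ∎

### 4.2. Dimensions two and three

The linear bound comes from the following inclusion.

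**Lemma 4.2.** *Let $P\subset\mathbb R^3$ be a three-dimensional polytope with vertex $0$. Let $a_1,\dots,a_l$ be the neighbors of $0$, and let $T$ be the cone they generate. Assume that no edge of $P$ other than the $[0,a_k]$ is parallel to a nonzero vector of $T$. Then*
$$
P\subset Z:=[0,a_1]+\dots+[0,a_l].
$$

*Proof.* Number the $a_k$ cyclically, and let $\eta_k$ be an inner normal of the facet of $T$ spanned by $a_k$ and $a_{k+1}$. For a nonempty proper cyclic interval $I=\{i+1,\dots,j\}$ set $a_I:=\sum_{k\in I}a_k$ and
$$
\mathcal C_I:=\{p\mid\langle p,a_k\rangle>0\text{ for }k\in I,\ \langle p,a_k\rangle<0\text{ for }k\notin I\}.
$$
We show by induction on $|I|$ that, for $p\in\mathcal C_I$, every vertex $x$ maximizing $\langle p,\cdot\rangle$ over $P$ satisfies
$$
\langle p,x-a_I\rangle\le0,\qquad\langle\eta_i,x-a_I\rangle\le0,\qquad\langle\eta_j,x-a_I\rangle\le0.\tag{4}
$$

First let $I=\{j\}$, and write an edge vector issuing from $a_j$ as $d=\alpha a_{j-1}+\beta a_{j+1}+\gamma a_j$. Testing $a_j+d\in T$ with $\eta_j$ and $\eta_{j-1}$ gives $\alpha,\beta\ge0$. If $\langle p,d\rangle\ge0$, then $\gamma>0$ and $d\in T$, which is excluded. Thus $x=a_j$, and (4) holds.

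Now let $|I|\ge2$ and $I':=I\setminus\{i+1\}$. By continuity we may take $p$ in the interior of the normal cone at $x$, and outside any given finite set of planes. We follow the maximizer of the parametric objective (cf. [4])
$$
p(\lambda):=p-\lambda\eta_j,\qquad0\le\lambda\le\lambda^*:=\frac{\langle p,a_{i+1}\rangle}{\langle\eta_j,a_{i+1}\rangle},
$$
and set $p':=p(\lambda^*)$. For $\lambda<\lambda^*$, the value $\langle p(\lambda),a_k\rangle$ is negative for $k\notin I$ and positive for $k=i+1$ and $k=j$. The indices with nonpositive value form a cyclic interval, so $p(\lambda)\in\mathcal C_I$.

For generic $p$, the maximizer moves along a path of edges. Moreover, $p'$ is then orthogonal to no edge except $[0,a_{i+1}]$. The maximal value is at least $\langle p,a_j\rangle>0$ throughout. Hence the path avoids $0$, and it ends at the unique maximizer $x'$ of $p'$. This vertex remains the maximizer for $\lambda$ slightly larger than $\lambda^*$, where $p(\lambda)\in\mathcal C_{I'}$. The induction hypothesis and continuity give
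$$
\langle p',x'-a_{I'}\rangle\le0,\qquad\langle\eta_{i+1},x'-a_{I'}\rangle\le0.\tag{5}
$$

Let $d$ be an edge vector of the path, traversed at $\lambda<\lambda^*$. Then $\langle p(\lambda),d\rangle=0$ and $\langle\eta_j,d\rangle<0$. The plane $p(\lambda)^\perp$ meets $T$ in the sector where $\langle\eta_i,\cdot\rangle\ge0$ and $\langle\eta_j,\cdot\rangle\ge0$. Since $-d\notin T$, we get $\langle\eta_i,d\rangle>0$. Consequently
$$
\langle\eta_i,x\rangle\le\langle\eta_i,x'\rangle.\tag{6}
$$

The vectors $\eta_i$, $\eta_{i+1}$, $p'$ are all orthogonal to $a_{i+1}$, and the last two are independent. Thus $\eta_i=\alpha\eta_{i+1}+\beta p'$. Testing with $a_{i+2}$ shows $\beta>0$, and testing with $a_i$ then shows $\alpha>0$. Now (5) and (6) yield
$$
\langle\eta_i,x-a_I\rangle\le\langle\eta_i,x'-a_{I'}\rangle\le0 .
$$
This is the second inequality of (4). The third follows by reversing the cyclic order. The first follows from the third and (5), because
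$$
\langle p,x-a_I\rangle=\langle p',x-a_I\rangle+\lambda^*\langle\eta_j,x-a_I\rangle\le\langle p',x'-a_{I'}\rangle\le0 .
$$

By (4), the support functions satisfy $h_P\le h_Z$ on the closure of each $\mathcal C_I$, and in particular at each $\eta_k$. On the cone generated by the $\eta_k$, the function $h_Z$ is linear and $h_P$ is sublinear, so the inequality holds there too. On the negative of this cone both functions vanish. These sets cover $\mathbb R^3$, and hence $P\subset Z$. ∎

*Proof of Theorem 2.2 for $N\in\{2,3\}$.* We may assume $\delta<G$. Fix $a\in(\delta,G)$, and set $K^+:=K\cap\{z\ge a\}$ and $P:=\operatorname{conv}(\{0\}\cup K^+)$. The cone $T$ of $P$ at $0$ is generated by $K_a\times\{a\}$.

No edge direction of $K$ contains a nonzero vector of $T$, since otherwise $\delta\ge a$. Horizontal directions contain none either. Hence no edge of $K^+$ is parallel to such a vector. Edges of $P$ that avoid $0$ are edges of $K^+$, so they have the same property. An edge of $P$ at $0$ cannot continue above height $a$, since its upper part would be an edge of $K^+$. The neighbors $a_1,\dots,a_l$ of $0$ are therefore the vertices of $K_a\times\{a\}$.

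For $N=3$, Lemma 4.2 gives $G\le la$. Here $l$ is the number of sides of $K_a$, which is at most the number of facets of $K$.

For $N=2$, the second edge at $a_1$ has a direction $\alpha a_1+a_2\notin T$, so $\alpha<0$. The analogous statement holds at $a_2$. Thus $P\subset[0,a_1]+[0,a_2]$ and $G\le2a$. In both cases we let $a\downarrow\delta$. ∎

### 4.3. Centered points

*Proof of Theorem 2.4.* Replacing $K$ by the smallest face containing $u=0$, we may assume that $0$ is an interior point. The case $N=1$ is trivial, so let $k:=N-1\ge1$. Scale $c$ and choose the coordinates such that $d=(0,1)$.

Let $Q:=K_0$, and let $Q^\circ\subset\mathbb R^k$ be its polar. By John's theorem [12], a linear change of the $y$-coordinates achieves $B(p_0,1)\subset Q^\circ\subset B(p_0,k)$ for some $p_0$. As $0\in Q^\circ$, this implies $Q^\circ\subset B(0,2k)$, and hence
$$
B\big(0,\tfrac1{2k}\big)\subset Q.\tag{7}
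$$

Let $h(p,\sigma)$ be the support function of $K':=K\cap\{|z|\le1\}$. Joining a point $(y,z)\in K'$ to one of the points $(0,\pm1)$ shows $y\in2Q$. Therefore
$$
0\le h(p,\sigma)-|\sigma|\le2\qquad\text{for }p\in Q^\circ,\ \sigma\in\mathbb R.\tag{8}
$$
The distributional Hessian of $h$ is $\sum_e ee^T\mu_e$, where $e$ runs over the edge vectors of $K'$ and $\mu_e$ is a nonnegative measure on the normal cone of the edge. Let $w$ be a slope of minimal norm among the non-horizontal edges of $K'$. Then
$$
|w|^2\,\partial_\sigma^2h\le\Delta_ph.\tag{9}
$$

We test (9) with $\phi(p)\psi(\sigma)$, where
$$
\psi(\sigma):=(1-|\sigma|/4)_+,\qquad\phi(p):=\gamma(1-\varrho^2)_+^2,\qquad\varrho:=|p-p_0|,
$$
and $\gamma$ is chosen such that $\int\phi=1$. Mollifying $h$ justifies the integrations by parts. By (8), for $p\in Q^\circ$ we have
$$
\int\psi\,\partial_\sigma^2h\,d\sigma=\tfrac14\big(h(p,4)+h(p,-4)-2h(p,0)\big)\ge1.
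$$
Using $\int\Delta\phi=0$ and (8) again, we obtain
$$
|w|^2\le\iint\big(h-|\sigma|-1\big)\,\psi\,\Delta\phi\,dp\,d\sigma\le4\|\Delta\phi\|_{L^1}.
$$
On the support of $\phi$ we have $\Delta\phi=\gamma(8\varrho^2-4k(1-\varrho^2))$. Its norm is twice the integral of its negative part, so
$$
\|\Delta\phi\|_{L^1}\le8k\,\frac{\int(1-\varrho^2)_+}{\int(1-\varrho^2)_+^2}=2k(k+4).
$$
Thus $|w|\le3(k+2)$.

By (7) and convexity, $\pm\tau(w,1)\in K$ for $\tau:=(1+2k|w|)^{-1}\ge(6N^2)^{-1}$. This proves the first assertion. For the second, take $d=\theta x$ with a highest point $x$ of $K$. ∎

## 5. Lower bounds for the descent constant

This chapter proves Theorem 2.3. In both constructions $u=0$, and $c$ is the last unit vector.

### 5.1. Linear growth in dimension three

Set $\xi_j:=2^j-1$, and let $Q$ be the polygon with vertices $(\pm\xi_j,\xi_j^2)$, $j=0,\dots,l$. Let $\psi$ be the piecewise affine interpolant with $\psi(\xi_j^2)=j$, which is concave. The polytope
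$$
K:=\{(y,z)\mid y\in Q,\ 0\le z\le\psi(y_2)\}
$$
has $4l+1$ vertices, and $G=l$. Its edges are horizontal, vertical, or parallel to
$$
\big(\pm2^j,\ 2^j(3\cdot2^j-2),\ 1\big),\qquad j=0,\dots,l-1.
$$
Vertical steps from $0$ are infeasible. Since $y_2\ge y_1^2$ on $Q$, a multiple $\tau$ of a displayed vector lies in $K$ only if $\tau<3$. Hence $\Gamma(K)\ge l/3$.

### 5.2. Exponential growth in dimension four

We construct a convex piecewise affine function $g$ on the open orthant $(0,\infty)^3$ that decays like a negative power of $\max_ip_i$, although each of its kinks is parallel to a coordinate axis. The polytope will be cut from the hypograph of a Legendre transform of $g$.

Denote the entries of $p\in(0,\infty)^3$ in increasing order by $r\le s\le t$, and define
$$
\ell_1:=96r+t,\qquad\ell_2:=96r+\max\{t,4s\},\qquad\ell_3:=\min\{96s+t,\ 20(s+t)\}.
$$
These functions are continuous and satisfy
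$$
t\le\ell_b\le100\,t,\qquad b=1,2,3.\tag{10}
$$
The *walls* $r=s$, $s=t$, and $t=4s$ divide the orthant into twelve convex cones. On each cone, each $\ell_b$ is a linear function of only two of the three coordinates.

Let $\alpha:=0.01$ and $\lambda:=1.01$. Let $F$ be the piecewise affine interpolant of $\xi\mapsto\xi^{-\alpha}$ at the nodes $\lambda^j$, $j\in\mathbb Z$. It is convex and decreasing, with
$$
\xi^{-\alpha}\le F(\xi)\le(\xi/\lambda)^{-\alpha}.\tag{11}
$$
With the weights $(\omega_1,\omega_2,\omega_3):=(3,4,6)$ we set
$$
g:=\sum_{b=1}^3\omega_b\,F\circ\ell_b .
$$
None of the three summands is convex, but each concave kink of one is outweighed by the others.

**Lemma 5.1.** *The function $g$ is convex on $(0,\infty)^3$.*

*Proof.* The function is continuous, locally piecewise affine, and convex on each of the twelve cones. It remains to check the sign of its kink at generic points of the walls. At such points $F$ is differentiable at all three values $\ell_b$.

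Locally, the wall is the zero set of a linear form $\zeta=p_i-p_j$ or $\zeta=4p_i-p_j$, and $\ell_b$ equals a linear function minus $\frac12J_b|\zeta|$. The kink of $g$ is convex if
$$
\sum_b\frac{\omega_bJ_b}{\ell_b}\cdot\ell_b|F'(\ell_b)|\ge0.\tag{12}
$$
Let $S_+$ and $S_-$ be the sums of $\omega_b|J_b|/\ell_b$ over the indices with $J_b>0$ and $J_b<0$, respectively. From the definitions we find:

| wall | $(J_1,J_2,J_3)$ | $S_+$ | $S_-$ |
|---|---|---|---|
| $t=4s$ | $(0,-1,19)$ | $\frac{114}{100s}$ | $\frac4{96r+4s}\le\frac1s$ |
| $s=t$ | $(-1,4,0)$ | $\frac{16}{96r+4t}\ge\frac4{96r+t}$ | $\frac3{96r+t}$ |
| $r=s,\ t>4s$ | $(96,96,-96)$ | $\frac{7\cdot96}{96s+t}$ | $\frac{6\cdot96}{96s+t}$ |
| $r=s,\ t<4s$ | $(96,92,-20)$ | $\frac{288}{96s+t}+\frac{368}{100s}$ | $\frac6{s+t}\le\frac3s$ |

In every case $S_+\ge1.14\,S_-$. By the mean value theorem, $\xi|F'(\xi)|$ is within a factor $\lambda^{1+\alpha}$ of $\alpha\xi^{-\alpha}$. In view of (10), any two of the numbers $\ell_b|F'(\ell_b)|$ therefore have a ratio of at most $100^\alpha\lambda^{2+2\alpha}<1.07$. This proves (12). ∎

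For an integer $l\ge2$, let $R:=2^l$, $B:=[1,R]^3$, and $p^0:=(2,2,2)$. Define
$$
\Phi(y):=\min_{p\in B}\big(g(p)+\langle p-p^0,y\rangle\big),\qquad
K:=\{(y,z)\in\mathbb R^3\times\mathbb R\mid0\le z\le\Phi(y)\}.
$$
The function $\Phi$ is concave and piecewise affine, with $\Phi(0)>0$. It tends to $-\infty$ at infinity, because $p^0$ is an interior point of $B$. Hence $K$ is a four-dimensional polytope containing $0$.

**Lemma 5.2.** *The polytope $K$ has at most $C_0l$ vertices, with an absolute constant $C_0$. If $(y,z)$ is parallel to a non-horizontal edge of $K$, then $y$ has a zero entry.*

*Proof.* Intersect $B$ with one of the twelve cones and with one of the $l$ shells $2^j\le t\le2^{j+1}$. On the resulting polytope each $\ell_b$ takes values in $[2^j,200\cdot2^j]$, an interval containing a bounded number of nodes of $F$. We cut along the corresponding level sets. This divides $B$ into $O(l)$ pieces on which $g$ is affine, each with a bounded number of facets. Every facet lies in a plane $p_i=\text{const}$, a wall, or a level set of some $\ell_b$. Its normal therefore has a zero entry.

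Now consider the polyhedral complex formed by the maximal linearity domains of $g$ in $B$ and their faces. Each three-dimensional cell is a union of pieces, and each two-dimensional cell contains a facet of a piece. So there are $O(l)$ cells of these dimensions, and the normals of the two-dimensional ones have a zero entry.

By Lemma 5.1 and Legendre duality for polyhedral functions, the vertices of the hypograph of $\Phi$ correspond bijectively to the three-dimensional cells. Its edges correspond to the two-dimensional cells, and the $y$-component of an edge is normal to its cell. Cutting the hypograph at $z=0$ creates at most one new vertex on each edge, and all new edges are horizontal. ∎

*Proof of Theorem 2.3 for $N\ge4$.* If $-y$ is a subgradient of $g$ at $p^0$, then $\Phi(y)=g(p^0)$. Hence (10) and (11) give
$$
G\ge g(p^0)\ge13\cdot200^{-\alpha}.
$$
On the other hand, let $(y,z)\in K$ be parallel to a non-horizontal edge, so that $y_i=0$ for some $i$. Let $p$ arise from $p^0$ by replacing its $i$-th entry by $R$. Then $\langle p-p^0,y\rangle=0$, and
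$$
z\le\Phi(y)\le g(p)\le13\,(R/\lambda)^{-\alpha}.
$$
It follows that
$$
\Gamma(K)\ge(2^l/202)^{1/100}.
$$
Together with Lemma 5.2 this proves the claim for $N=4$ and large $n_0$. Small $n_0$ are covered by $\Gamma\ge1$, after decreasing $\kappa$.

To raise the dimension by one, form a pyramid over $K$, and extend $c$ such that the apex is lower than all of $K$. This adds one vertex and does not change $G$. A feasible step from $0$ in a new edge direction is a nonnegative multiple of a vector from a base vertex to the apex, so it gains nothing. Thus $\delta$ is unchanged as well. Repeating this $N-4$ times completes the proof. ∎

## Appendix A. Nested polytopes

The following result was used in Lemma 4.1. Its proof relies on Minkowski's inclusion $-Q\subset kQ$, which holds for every $k$-dimensional convex body $Q$ with centroid $0$ [12].

**Lemma A.1.** *Let $Q$ be a $k$-dimensional polytope, $s\ge s_k:=k(k+3)/2$, and let $R\subset(1+s)Q$ be a nonempty polytope. Then some linear functional has unique maximizers $q$ on $Q$ and $r$ on $R$ that satisfy $r-q\in sQ$.*

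*Proof.* We use induction on $k$. For $k=0$ we have $r=(1+s)q$, and there is nothing to show.

Let $k\ge1$. The statement is invariant under translating $Q$ by a vector $v$ and $R$ by $(1+s)v$. We may therefore assume that $Q$ has centroid $0$. Let $\lambda\in[0,1+s]$ be minimal with $R\subset\lambda Q$.

If $\lambda+k\le s$, then $R-Q\subset\lambda Q+kQ\subset sQ$, and any generic functional will do.

Otherwise $\lambda>s_k-k=s_{k-1}+1$. By minimality of $\lambda$, there is a facet $Q'$ of $Q$ such that $R':=R\cap\lambda Q'$ is nonempty. The outer normal $p$ of $Q'$ is maximized over $R$ precisely on $R'$. Apply the induction hypothesis to $Q'$ and $R'$ with $s':=\lambda-1\in[s_{k-1},s]$. It yields a functional $p'$ with unique maximizers $q\in Q'$ and $r\in R'$ such that
$$
r-q\in s'Q'\subset sQ .
$$
For small $\tau>0$, these points are the unique maximizers of $p+\tau p'$ on $Q$ and $R$. ∎
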